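# On The Waiting Time Of Probabilistic Search For An Optimal Coordinate System

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transformation retransformation median uses a coordinate system formed by $d+1$ of the $n$ observations, chosen to minimize a criterion. Purely random search needs of the order of $n^{d+1}$ evaluations to find the optimal choice, and Chakraborty and Chaudhuri proposed two annealing algorithms to shorten this wait. We determine how much they can shorten it. Suppose that $d\ge3$ is fixed, that the data have a smooth positive density on an ellipsoid, and that the criterion uses the true shape matrix. For a single run of either algorithm from a random start, the best nonrandom monotone cooling schedule needs $n^{(d+1)(d+2)/(2d)+o(1)}$ evaluations. We also obtain the exponent as a function of the lowest temperature allowed. In the same model, logarithmic cooling does not improve on the exponent of random search, and a pruned enumeration has a smaller exponent than any of these schedules.

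**Keywords:** Combinatorial optimization; Cooling schedule; Hitting time; Non-homogeneous Markov chains; Simulated annealing; Transformation and retransformation estimates.

## 1 Introduction : Subset Selection For Affine Equivariant Medians

The coordinatewise and spatial medians become affine equivariant when they are computed in a coordinate system built from the data (Chakraborty and Chaudhuri 1998, Chakraborty, Chaudhuri and Oja 1998). Given $X_1,\dots,X_n\in\mathbb R^d$ and a tuple $z=(i_0,\dots,i_d)$ of distinct indices, the axes are the columns of $A=[X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0}]$. For efficiency, the tuple is chosen to minimize

$$h(z)=\frac{\operatorname{trace}(A^T\Sigma^{-1}A)/d}{\{\det(A^T\Sigma^{-1}A)\}^{1/d}},\tag{1.1}$$

where $\Sigma$ is the scatter matrix or an estimate of it.

Chakraborty and Chaudhuri (2008) introduced a Gibbs type and a Metropolis type algorithm for this and related problems. Their motivation was the long waiting time of purely random search, and they reported large gains on real data. Their theorems, like those of Hajek (1988) and Catoni (1992), keep the objective fixed while the number of iterations grows. They therefore do not say whether the optimum is reached sooner than by complete enumeration. We ask how the waiting time grows with $n$, and how small it can be made by a choice of cooling schedule.

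The harder part of this question is the lower bound. The counting and conductance arguments of Sasaki (1991) and Jerrum (1992) concern a fixed temperature and an unfavourable starting point. Chen, Mossel and Zadik (2023) treated a natural start for planted cliques, with restrictions on the temperature. Sasaki and Hajek (1988) and Chen, Mikulincer, Reichman and Wein (2023) allowed general schedules, on instances constructed to be hard.

In this article, the instance is an ordinary random sample, the start is random, and the upper and lower bounds have the same exponent. Under the conditions of Section 2, which include bounded support, known $\Sigma$ and a nonrandom monotone schedule, that exponent is

$$\gamma_d=\frac{(d+1)(d+2)}{2d}=\frac{d+3}{2}+\frac1d .$$

For large $d$, well tuned annealing thus needs roughly the square root of the time taken by random search, and it can do no better.

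## 2 Waiting Time For The Optimum

Put $l=d+1$, and let $\mathcal S$ be the set of ordered $l$-tuples of distinct indices. We set $h=\infty$ when an index is repeated.

### 2.1 The Two Algorithms

The $k$-th iteration updates the $l$ coordinates in turn, using the weights $\exp(-T_kh)$.

*Algorithm 1* evaluates all $n$ replacements of the current coordinate and selects one with probability proportional to its weight.

*Algorithm 2* evaluates one uniformly chosen replacement and accepts it with probability $\min(1,\text{new weight}/\text{old weight})$.

An update costs $\chi=n$ evaluations in Algorithm 1 and $\chi=1$ in Algorithm 2. Both algorithms remember the best tuple evaluated. Accordingly, the waiting time $W$ is the number of evaluations until a global minimizer is first evaluated.

### 2.2 Main Results

We work under the following conditions.

**Condition 1:** The dimension $d\ge3$ is fixed. The observations are i.i.d., and their density $f_0$ is positive and twice continuously differentiable on a closed ellipsoid $\{x:(x-\mu)^T\Sigma^{-1}(x-\mu)\le1\}$ and zero outside it.

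**Condition 2:** The criterion (1.1) is computed with this $\Sigma$.

**Condition 3:** The initial tuple is uniform on $\mathcal S$, and $0<T_1\le T_2\le\cdots$ is a nonrandom sequence, which may depend on $n$.

Condition 1 covers the uniform distribution on an ellipsoid and the elliptically truncated normal and $t$ distributions. For these, $\Sigma$ is proportional to the covariance matrix, and the factor does not affect (1.1). Probabilities below refer to both the data and the algorithm, and limits are taken as $n\to\infty$. Define

$$\gamma(\beta)=d+1-\frac{(d-2)(d+1)}4\,\beta,\qquad\text{so that }\gamma(2/d)=\gamma_d .$$

**Theorem 2.1** *Assume Conditions 1–3, and let $0<\beta<2/d$ and $a>0$. Put $J=\lfloor\beta\log_2n\rfloor$ and $N_0=\lceil n^{\gamma(\beta)+a/2}/\chi\rceil$. Let $T_k$ start at $1$ and double after every $N_0$ iterations until it reaches $2^J$, where it stays. Then, for either algorithm, $P(W\le n^{\gamma(\beta)+a})\to1$.*

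**Theorem 2.2** *Assume Conditions 1–3, and let $a>0$. For either algorithm:*

*(i) $P(W\le n^{\gamma_d-a})\to0$, whatever the schedule.*

*(ii) If $0<\beta<2/d$ and $T_k\le n^\beta$ for all $k\le n^l$, then $P(W\le n^{\gamma(\beta)-a})\to0$.*

Letting $\beta$ approach $2/d$ in Theorem 2.1 shows that $\gamma_d$ is the optimal exponent. The two algorithms have the same exponent for every $\beta$, although their costs per iteration differ by the factor $n$.

The theorems do not cover an estimated $\Sigma$, unbounded support, restarts, reheating or adaptively chosen temperatures.

### 2.3 The Choice of $T_k$ and the Method of Proof

The equation $h=1$ imposes $m=(d-1)(d+2)/2$ constraints. With $T_k=\varepsilon^{-2}$, the search moves among the roughly $n^l\varepsilon^m$ tuples that satisfy them to within $\varepsilon$. It meets a new one about once in $\varepsilon^{-d}$ evaluations. This suggests the waiting time $n^l\varepsilon^{m-d}$, which is $n^{\gamma(\beta)}$ for $\varepsilon=n^{-\beta/2}$. The gain stops when $\varepsilon$ reaches the spacing $n^{-1/d}$ of the data. So $T_k$ should rise to a little below $n^{2/d}$.

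The proof of Theorem 2.1 uses random paths (see Lyons and Peres 2016) to obtain an inequality of weak Poincaré type. It then passes from one temperature to the next, as in Huang, Mohanty, Rajaraman and Wu (2024).

For Theorem 2.2 we must rule out that a chain far from equilibrium is drawn towards the optimum. We deform the sample by a map that preserves its distribution and turns a merely good tuple into one as good as the optimum. We then show that the algorithm hardly notices the change. Deducing hardness from stability is an established idea (see Gamarnik, Jagannath and Wein 2024), as is comparison with a planted solution (Achlioptas and Coja-Oghlan 2008). The particular difficulty here is that the algorithms are not stable after a sudden fall in temperature. We show that during such periods they explore too little of the sample space to meet the deformation.

## 3 Comparison With Purely Random Search

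Almost surely there are at most $l!$ minimizers, so independent uniform sampling of tuples has a waiting time of exact order $n^{d+1}$. By Theorem 2.2(ii), a schedule $T_k=C\log(k+1)$ with fixed $C$ needs at least $n^{d+1-o(1)}$ evaluations.

Chakraborty and Chaudhuri proved a convergence rate for the data dependent schedule $T_k=(l\Delta)^{-1}\log(k+1)$. Here $\Delta$ is the largest change of $h$ between members of $\mathcal S$ that differ in one coordinate. For this schedule more can be said.

**Proposition 3.1** *Under Conditions 1 and 2, with this schedule and a uniform start, either algorithm has $P(W\le w_n)\to0$ whenever $w_n=o(n^{d+1})$.*

## 4 Comparison With Pruned Enumeration

Annealing always works with complete tuples. A standard backtracking search can instead discard a partial tuple as soon as its axes fail to be nearly orthogonal and of nearly equal length. Put $m_1=0$ and $m_j=\binom j2-1$ for $j\ge2$, so that $m_l=m$.

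**Proposition 4.1** *Under Conditions 1 and 2, a pruned enumeration returns a global minimizer with probability tending to one, in an expected number $O(n^{\kappa_d}\log^mn)$ of operations. Here*
$$\kappa_d=\max_{2\le j\le d}\Big(j+1-\frac{l\,m_j}{m}\Big)\le\frac d4+\frac32+\frac9{4d}<\gamma_d .$$

Table 1: Exponents of $n$ for $d=3$ and for the dimensions of the four data sets to which Chakraborty and Chaudhuri applied (1.1). The last row is an upper bound.

| $d$ | 3 | 4 | 6 | 8 | 34 |
|---|---|---|---|---|---|
| Random search | 4 | 5 | 7 | 9 | 35 |
| Algorithm 1 or 2, best schedule | 3.33 | 3.75 | 4.67 | 5.63 | 18.53 |
| Pruned enumeration | 3 | 3 | 3.30 | 3.71 | 10.05 |

## A APPENDIX : PROOFS

By affine invariance, we take $\Sigma=I$, and the support is the unit ball $K$. Put $\varepsilon_0=n^{-1/d}$ and $\lambda=n^{-\eta}$, where $\eta>0$ is sufficiently small in terms of $d$, $\beta$ and $a$. Throughout, $n$ is large.

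The letters $C,c$ denote positive constants and $L$ denotes a fixed power of $\log n$. All three may change from line to line. The exponent in $\lambda^{-C}$ depends only on $d$. We write $s\preceq t$ for $s\le Lt$, and $s\approx t$ for $s\preceq t\preceq s$. The symbol $\asymp$ means comparability up to constants. An event is *almost certain* if it fails with probability smaller than every fixed power of $1/n$.

For a configuration $x=(x_0,\dots,x_d)$ with $A=[x_1-x_0,\dots,x_d-x_0]$, put
$$r^2=\operatorname{trace}(A^TA)/d,\qquad u=r^2|\det A|^{-2/d}-1,\qquad D=r\sqrt u .$$
We identify a tuple $z$ with its configuration $X_z$, so that $u=h-1$. A configuration is

- *perfect* if $u=0$, that is, if $A/r$ is orthogonal;
- *tame* if $u\le\log^4n$;
- *$b$-interior* if $r\ge b$ and all vertices lie in $K$ at distance at least $b$ from $\partial K$;
- *fine* if $D\ge\lambda^{-1/(4d)}\varepsilon_0$, and *coarse* otherwise.

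A *line* is the set of tuples obtained from a given one by varying one specified coordinate.

**Lemma A.1** *Let $x\in K^l$ be tame.*

*(i) The singular values of $A$ are $\approx r$, and $|\nabla u|\approx\sqrt u/r$. The Hessian of $u$ is $\preceq r^{-2}$ within distance $r/L$ of $x$.*

*(ii) Let one vertex $y$ vary, and let $H$ be the hyperplane through the others. Then $u(y)$ is invariant under reflection in $H$. For $t\preceq1$, the set $\{y:u(y)\le t\}$ lies within distance $\preceq r$ of the other vertices and at distance $\succeq r$ from $H$. If $y,y'$ lie in this set on the same side of $H$, and $u\ge t-\sigma$ at their midpoint, then $|y-y'|\preceq r\sqrt\sigma$. In particular, each half of the set has diameter $\preceq r\sqrt t$.*

*(iii) For $t\preceq1$ and $\sigma\le1$, the set $\{y:|u(y)-t|\le\sigma t\}$ has volume $\preceq\sqrt\sigma\,(r\sqrt t)^d$.*

**Proof:** The singular values $s_j$ of $A/r$ satisfy $\sum s_j^2=d$ and $\prod s_j=(1+u)^{-d/2}$. Hence $s_j\approx1$, and
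$$\log(1+u)=\frac1d\sum_j(s_j^2-1-\log s_j^2),\qquad \nabla_A\log(1+u)=\frac2d\big(A/r^2-A^{-T}\big).$$
These formulas give (i).

By (i), configurations with $u\preceq1$ that share a facet have values of $r$ within a factor $L$ of each other, and their edges and heights are $\approx r$. As a function of $y$, $r^2=\alpha|y-p|^2+\text{const}$, with $\alpha\ge1/d$ and $p\in H$. Also $|\det A|$ is proportional to $\operatorname{dist}(y,H)$. This gives the symmetry, and it shows that
$$\psi(y)=r^2-(1+t)|\det A|^{2/d}=(u(y)-t)|\det A|^{2/d}$$
has Hessian at least $(2/d)I$ on each side of $H$. At the midpoint in (ii) we get $-L\sigma r^2\le\psi\le-|y-y'|^2/(4d)$, as required.

On the set in (iii), $|\psi|\preceq\sigma tr^2$. By strong convexity, every straight line meets it in length $\preceq r\sqrt{\sigma t}$. Now apply Fubini's theorem within the two halves of $\{u\le2t\}$. □

Strict convexity also shows that the level sets of $u(y)$ are null. So almost surely all minimizers use the same $l$ observations.

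**Lemma A.2** *(i) Let $\delta\le1$ and fix $j\ge1$ vertices in $K$. Let the others be independent points of $K$, each having a density at most $C\delta^{-d}$ supported in a ball of radius $C\delta$. Then $P(u\le\varepsilon^2)\le C(\varepsilon/\delta)^{m-m_j}$.*

*(ii) For $\varepsilon\le1$, the number of tuples with $u\le\varepsilon^2$ has mean $\asymp n^l\varepsilon^m$. Its squared coefficient of variation is at most $C\sum_{j=1}^ln^{-j}\varepsilon^{-m_j}$.*

*(iii) A given tuple has $u\le\varepsilon^2$ without being $b$-interior with probability at most $Cb\varepsilon^m$.*

*(iv) Let $\varepsilon_*=n^{-l/m}\log n$, and let $G$ be the set of $(\log n)^{-m-1}$-interior configurations with $u\le\varepsilon_*^2$. With probability tending to one, all minimizers lie in $G$.*

**Proof:** In (i) we may assume $\varepsilon\le c\delta$. A configuration with $u\le\varepsilon^2$ has $|s_j-1|\le C\varepsilon$, so it is within $C\varepsilon r$ of a perfect one. Reveal its vertices one at a time. Given $i\ge2$ of them, the projection of the next vertex on their affine hull, and its distance from the hull, are determined up to $C\varepsilon$. The next vertex thus lies within $C\varepsilon$ of a known sphere of dimension $d-i$. This has probability at most $C(\varepsilon/\delta)^i$, and multiplication gives (i).

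The perfect configurations form a manifold of codimension $m$. A tube around a compact interior piece of it gives the lower bound on the mean in (ii). The other assertions of (ii) follow from (i), on classifying pairs of tuples by their number $j$ of common indices.

For (iii), either a vertex is within $b$ of $\partial K$ or $|x_1-x_0|\le\sqrt d\,b$. Apply (i) with $m_1=m_2=0$.

Since $m_j/j<m/l$ for $j<l$, the variance bound in (ii) tends to zero at $\varepsilon_*$. Together with (iii), this gives (iv). □

For $2\le j\le l$ we have $j-m_j/d\ge2$, by concavity in $j$. Hence
$$n^{-j}\varepsilon^{-m_j}\le n^{-1}\qquad\text{for }1\le j\le l\text{ and }\varepsilon\ge\lambda^{10}\varepsilon_0.\tag{A.1}$$

**Lemma A.3** *With probability $1-O(n^{-3l})$ the sample is regular, in the following sense.*

*(R1) Every ball with centre in $K$ and radius $b\in[\varepsilon_0\log n,2]$ contains $\asymp nb^d$ observations.*

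*(R2) Let $z_1,z_2,\dots$ be tame tuples, consecutive ones lying on a common line. Suppose either that all are coarse with $|u(z_k)-u(z_1)|\le3\lambda u(z_1)$, or that all have $u\le2\lambda^2\varepsilon_0^2$. Then at most $C$ of them are distinct.*

**Proof:** (R1) follows from Chernoff's bound applied to a net of polynomially many balls.

For (R2), suppose the sequence uses at least $l+j$ indices, and list the first $l+j$ in order of appearance. Each of the last $j$ completes $d$ earlier ones to a tuple of the stated kind. By Lemma A.1(ii) and (iii), this has conditional probability $\preceq\lambda^{1/4}/n$. The union bound gives $n^{l+j}(L\lambda^{1/4}/n)^j$, which is $O(n^{-3l})$ for a large constant $j$. □

We next describe the updates. Let the weights be $w$, and allow the chain to be killed when a specified target tuple is evaluated. On the tuples of positive weight other than the target, the update of coordinate $i$ satisfies
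$$w(x)(f-P_if)(x)=\sum_yc_i(x,y)\{f(x)-f(y)\}+k_i(x)f(x).\tag{A.2}$$
The sum runs over the line of $x$. In Algorithm 1, $c_i(x,y)=w(x)w(y)/w(\text{line})$, except that $c_i=0$ on the line through the target. In Algorithm 2, $c_i(x,y)=\min\{w(x),w(y)\}/n$. In both, $k_i=\chi w/n$ on the line through the target, and $k_i=0$ elsewhere.

The kernels $w(x)w(y)$ and $\min\{w(x),w(y)\}$ are nonnegative definite. It follows that $0\le P_i\le I$ on $L^2(w)$. We write $\mathcal E_i(f,g)=\langle f-P_if,g\rangle_w$, $\mathcal E_i(f)=\mathcal E_i(f,f)$ and $\mathcal E=\sum_i\mathcal E_i$.

**Proof of Theorem 2.1:** For $T\in\{1,2,4,\dots,2^J\}$, put $\varepsilon=T^{-1/2}$, $Y_T=\sum_ze^{-Tu(z)}$ and $\pi_T=e^{-Tu}/Y_T$. By Lemma A.2, (A.1) and the inequalities of Markov and Chebyshev, with probability tending to one we have, for all these $T$,
$$Y_T\approx n^l\varepsilon^m,\qquad\pi_T(\text{not }\lambda\text{-interior})\preceq\lambda,\qquad\pi_T(Tu>t)\le e^{-t/2}\frac{Y_{T/2}}{Y_T}\preceq e^{-t/2}.\tag{A.3}$$
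Fix a regular sample that satisfies (A.3) and has a minimizer $z^*\in G$. The *bulk* consists of the $\lambda$-interior configurations with $e^{-Tu}\ge\lambda$. It contains $z^*$, and its complement has $\pi_T$-mass $\preceq\lambda^{1/2}$. We take $w=\pi_T$ in (A.2), at first without a target.

*Step 1: Comparison of local averages.* Divide $\mathbb R^d$ into cubes of side $s=\lambda^2\varepsilon$. Since $\beta<2/d$, each cube inside $K$ contains $\asymp q=ns^d$ observations. A *box* is a product of $l$ cubes.

For $f:\mathcal S\to[0,1]$, let $\bar f(B)$ be its average over the tuples in the box $B$. Put
$$\Gamma^2=q^{-l-1}\sum\{f(x)-f(y)\}^2,$$
where the sum is over pairs on a common line that both have $e^{-Tu}\ge\lambda/2$. Define $\Gamma(B)^2$ in the same way, with $x$ restricted to $B$ and the boxes touching it. Then $\sum_B\Gamma(B)^2\le C\Gamma^2$.

All boxes used below lie within $O(s)$ of a $c\lambda$-interior configuration with $e^{-Tu}\ge\lambda$. By Lemma A.1(i), their cubes are distinct, and $Tu$ varies by $o(1)$ over such a distance. If two of these boxes differ in one cube, averaging over the pairs that join them gives $|\bar f(B)-\bar f(B')|\le C\Gamma(B)$. Changing cubes one at a time gives the same bound for touching boxes. By the Efron–Stein inequality, the variance of $f$ within a box is at most $C\Gamma^2$.

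Let $o^\pm=(0,be_1,\dots,be_{d-1},\pm be_d)$, where $b=1/(2\sqrt d)$ and the $e_j$ are the unit vectors. Join a bulk configuration $x$ to one of $o^\pm$ as follows. Shrink it about the origin by the factor $b/4$, translate $x_0$ to the origin, and rescale to $r=b$. Then write $A=OM$ in polar form, replace $M$ by $M^t$ with $t$ decreasing to $0$ while keeping $r=b$, and finally rotate.

Along this path $u$ does not increase. Indeed, when $\det M=1$, $\operatorname{trace}M^{2t}$ is convex in $t$ with its minimum at $0$. The path $x(t)$, $0\le t\le1$, is $c\lambda$-interior, keeps distance $\lambda$ from $\partial K$, and has speed $\preceq1$.

Translate all vertices of $x(t)$ by $\frac\lambda2\min(t,1-t)\xi$, with $\xi$ uniform in $K$. This does not change $u$. Take $t=j/j_0$, with $j_0\approx1/s$ so large that successive boxes coincide or touch. The $j$-th box equals any given box with probability at most
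$$p_j\preceq\lambda^{-d}\{1+\min(j,j_0-j)\}^{-d}.$$
By the Cauchy–Schwarz inequality, the expected absolute change of $\bar f$ at step $j$ is at most $C\sqrt{p_j}\,\Gamma$. Since $d\ge3$, $\sum_j\sqrt{p_j}\preceq\lambda^{-d/2}$.

The boxes of $o^+$ and $o^-$ differ in one cube. Thus, if $F_0$ is the average of $f$ on the box of $o^+$,
$$|\bar f(B)-F_0|\le\lambda^{-C}\Gamma\ \text{ for every }B\text{ meeting the bulk},\qquad \pi_T|f-F_0|\le\lambda^{-C}\Gamma+L\lambda^{1/2}.\tag{A.4}$$

By Lemma A.1(ii) and (R1), the sum of $e^{-Tu}$ over a line is $\preceq n\varepsilon^d$. Also $n\varepsilon^d\ge1$. So for both algorithms the pairs occurring in $\Gamma$ have $c_i(x,y)\succeq\lambda^2\chi/(Y_Tn^2\varepsilon^d)$. Therefore
$$q^{l-1}\Gamma^2\le\lambda^{-C}n^l\varepsilon^{m-d}\,\frac{\mathcal E(f)}\chi,\qquad\Gamma^2\le\lambda^{-C}n\varepsilon^{m-dl}\,\frac{\mathcal E(f)}\chi\le\lambda^{-C}n^{\gamma(\beta)}\frac{\mathcal E(f)}\chi.\tag{A.5}$$
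For the last inequality, note that $n\varepsilon^{m-dl}$ increases with $T$. At $T=2^J$ it is at most $n^l\varepsilon^{m-d}\asymp n^{\gamma(\beta)}$.

*Step 2: Cooling.* Let $P$ be the kernel of one iteration. We have $\|f-P_if\|^2\le\mathcal E_i(f)\le\|f\|^2-\|P_if\|^2$. Applying this along an iteration and using the triangle inequality gives $\mathcal E(f)\le C(\|f\|^2-\|Pf\|^2)$. So for $0\le f\le1$ there is a $k<N_0$ with
$$\mathcal E(P^kf)\le C/N_0\le C\chi n^{-\gamma(\beta)-a/2}.\tag{A.6}$$
By (A.4), (A.5) and contraction in $L^1(\pi_T)$, we get $\pi_T|P^{N_0}f-\pi_Tf|\preceq\lambda^{1/2}$.

Now $\pi_{T/2}\le e^{Tu/2}\pi_T$. By (A.3), $e^{Tu/2}\le\lambda^{-1/4}$ outside a set of $\pi_{T/2}$-mass $\preceq\lambda^{1/8}$. Hence $\pi_{T/2}P^{N_0}$ is within $L\lambda^{1/8}$ of $\pi_T$ in total variation.

Likewise, the uniform law is at most $e^u\pi_1$, and it gives mass $o_P(1)$ to $\{e^u>\lambda^{-1/4}\}$. Adding the $O(\log n)$ errors, the law after $(J+1)N_0$ iterations is within $o_P(1)$ of $\pi_{2^J}$.

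*Step 3: Hitting.* Let $T=2^J$ and take $z^*$ as the target. The bound (A.6) holds for the killed chain too. Apply it to the constant $1$, and put $f=P^k1$ with $f(z^*)=0$. The killed form dominates the unkilled one, so (A.5) still holds.

Let $B^*$ be the box of $z^*$. A line through $z^*$ meets $B^*$ in $\asymp q$ tuples, each of weight $\succeq1/Y_T$. Let $F_1$ be the average of $f$ over them. The killing term in (A.2) gives
$$F_1^2\preceq\frac{nY_T\,\mathcal E(f)}{\chi q}\le\lambda^{-C}n^{-a/2}.$$
The variance bound in $B^*$ and (A.5) give $|F_1-\bar f(B^*)|^2\le Cq^{l-1}\Gamma^2\le\lambda^{-C}n^{-a/2}$. By (A.4), $\pi_Tf\to0$. So $z^*$ is evaluated within $N_0$ further iterations with probability tending to one. The total cost is $O(\chi N_0\log n)=o(n^{\gamma(\beta)+a})$. □

For the lower bound, we count time in single updates. We write $T_t$ for the parameter used in update $t$, and $Z_t$ for the state after it. The number $N$ of updates is at most $n^l$.

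The next lemma is a perturbation bound. Its estimate (A.7) is modelled on an inequality of Sakai (1995) for products of projections.

**Lemma A.4** *Let $u,u'$ be any two nonnegative functions on $S\subset\mathcal S$, extended by $\infty$. Let $T_t$ be nondecreasing, and suppose that $T_N\max(u,u')\le\Lambda$ and $T_N|u-u'|\le\sigma\le1$ on $S$, where $\Lambda\ge1$. Run either algorithm for $u$ and for $u'$, with the same start in $S$ and the same target. The outcome is "killed" or else $Z_N$. The total variation distance between the laws of the two outcomes is $\preceq\sigma\Lambda^2$.*

**Proof:** Put $\kappa=c/\log^3n$, with $c$ small.

*Step 1: A bound for complex coefficients.* Fix weights $w$ with their forms $\mathcal E_i$, and let $i(t)$ run cyclically through the coordinates. Suppose that complex functions $f_0,\dots,f_N$ satisfy, with $v_t=f_t-f_{t-1}$,
$$\langle(1+a_t)v_t,g\rangle_w=-\tilde{\mathcal E}_t(f_{t-1},g)\quad\text{for all }g.$$
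Here the functions $a_t$ and the sesquilinear forms $\tilde{\mathcal E}_t$ are assumed to obey
$$\|a_1\|_\infty+\sum_t\|a_{t+1}-a_t\|_\infty\le\kappa,\qquad|(\tilde{\mathcal E}_t-\mathcal E_{i(t)})(f,g)|\le\kappa\{\mathcal E_{i(t)}(f)\mathcal E_{i(t)}(g)\}^{1/2}.$$
We claim that $U=\max_t\|f_t\|\le2\|f_0\|$.

Let $b_t^2=\mathcal E_{i(t)}(f_{t-1})$, so that $\|v_t\|\le b_t(1+\kappa)/(1-\kappa)$. Put
$$E(p,q)=\sum_{p<t\le q}b_t^2,\qquad\omega(p,q)=E(p,q)+U^2\sum_{p<t<q}\|a_{t+1}-a_t\|_\infty .$$
We first show that
$$\|f_q-f_p\|^2\le C\omega(p,q)\log^2n.\tag{A.7}$$
This is immediate if $q-p<l$. Otherwise let $M_s=\max_i\mathcal E_i(f_s)^{1/2}$. For $s\in[p,q]$, every coordinate is updated at some $t\in(p,q]$ within $l$ steps of $s$. So $M_s$ is at most $C$ times the sum of these nearby $b_t$, and $\sum_{s=p}^qM_s^2\le CE(p,q)$.

For $p\le s<s'\le q$, sum the equation over $s<t\le s'$ with $g=f_{s'}-f_s$. Summation by parts on the left gives
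$$\|f_{s'}-f_s\|^2\le C\{(s'-s)E(p,q)\}^{1/2}(M_s+M_{s'})+C\omega(p,q).$$
Let $s_j$ minimize $M_s$ over the first $n_j=\min(2^j,q-p+1)$ integers of $[p,q]$. Then $M_{s_j}^2\le CE(p,q)/n_j$ and $|s_{j+1}-s_j|\le2n_j$. Hence $\|f_{s_{j+1}}-f_{s_j}\|^2\le C\omega(p,q)$. In $O(\log n)$ such steps we pass from $p$ to a minimizer over all of $[p,q]$. Doing the same from $q$ proves (A.7).

For a function $a$ with $|a|\le1$, put $I(p,q)=\sum_{p<t\le q}\langle av_t,f_{t-1}-f_p\rangle$. Then
$$I(p,q)=I(p,s)+I(s,q)+\langle a(f_q-f_s),f_s-f_p\rangle .$$
Since $\omega$ is superadditive, repeated bisection and (A.7) give $|I(p,q)|\le C\omega(p,q)\log^3n$. With $E=E(0,N)$, it follows that
$$\Big|\sum_{p<t\le q}\langle av_t,f_{t-1}\rangle\Big|\le C(E+U^2)\log^3n .$$

Taking $g=f_{t-1}$ in the equation yields
$$\|f_t\|^2-\|f_{t-1}\|^2\le-b_t^2/2-2\operatorname{Re}\langle a_tv_t,f_{t-1}\rangle .$$
Sum this, and write $a_t$ as the sum of its increments. For every $q$ we obtain
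$$\|f_q\|^2+E(0,q)/2\le\|f_0\|^2+C\kappa(E+U^2)\log^3n\le\|f_0\|^2+(E+U^2)/12 .$$
Hence $E+U^2\le4\|f_0\|^2$, which proves the claim.

*Step 2: Interpolation.* Let $(w_t,c_t,k_t)$ and $(w_t',c_t',k_t')$ be the coefficients in (A.2) for the weights $e^{-T_tu}$ and $e^{-T_tu'}$. We compare each chain with a third one, whose coefficients are $(e^\sigma w_t',e^{-3\sigma}c_t',e^{-3\sigma}k_t')$. In each comparison $w$ increases and $c,k$ decrease, by relative amounts $O(\sigma)$.

Interpolate the coefficients linearly in $\theta$, with $\theta=1$ giving the third chain. For $|f|\le1$, let $F(\theta)$ be the value at the starting tuple of the product of the $N$ resulting kernels applied to $f$. Put $\theta_0=c\kappa/\sigma$, with $c$ small. We may assume $\theta_0\ge4$, since otherwise there is nothing to prove.

For real $\theta\in[0,\theta_0]$ the kernels are substochastic, so $|F|\le1$.

For complex $|\theta|\le\theta_0$, $F$ is analytic. Split time into $O(\Lambda/\kappa)$ intervals on each of which $T_t\max_S\max(u,u')$ varies by at most $c\kappa$. The ratio of the interpolated weight to the original one is $1+O(|\theta|\sigma)$, and its total variation in $t$ is $O(|\theta|\sigma)$. So Step 1 applies on each interval, with time reversed and with the weights at its first update as reference. The changes of norm, including those from and to the supremum norm, cost at most $n^{l/2}e^\Lambda$ in all. Thus $|F|\le e^B$ on the disc, with $1\le B\preceq\Lambda$.

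A Taylor polynomial $Q$ of degree $k=O(B)$ therefore satisfies $|F-Q|\le1$ for $|\theta|\le\theta_0/2$. A. A. Markov's inequality states that a real polynomial of degree $k$, bounded by $M$ on an interval of length $b$, has derivative at most $2k^2M/b$ there. It gives $|Q'|\le8k^2/\theta_0$ on $[0,\theta_0/2]$. Cauchy's estimate gives $|F'-Q'|\le4/\theta_0$ on $[0,1]$. So $|F(1)-F(0)|\le CB^2/\theta_0\preceq\sigma\Lambda^2$. □

**Lemma A.5** *Fix the sample and a nondecreasing schedule.*

*(i) Suppose that $Z_0$ is uniform and $T_t\le1/\log n$ for $t\le t_0$. Let $\alpha_n$ be the average of $1-e^{-u/\log n}$ over $\mathcal S$, so that $E\alpha_n\to0$. Then $Z_{t_0}$ is within $\alpha_n$ of uniform in total variation. A minimizer is evaluated by time $t_0$ with probability at most $\alpha_n+l!(1+\chi t_0)/|\mathcal S|$.*

*(ii) From any start, almost certainly $u(Z_t)\le u(Z_s)+\log^2n/T_{s+1}$ for all $s<t\le N$.*

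**Proof:** (i) Before update $t$, discard the run with probability $1-\exp\{-(T_t-T_{t-1})u(Z_{t-1})\}$, where $T_0=0$. By stationarity, the surviving mass at $z$ is exactly $e^{-T_tu(z)}/|\mathcal S|$. At most $\alpha_n$ is discarded. The probability of surviving and evaluating a given tuple in a given update is at most $\chi/|\mathcal S|$. Dominated convergence gives $E\alpha_n\to0$.

(ii) Given $Z_s$, let $b=u(Z_s)+\log^2n/T_{s+1}$, and remove the run after it first exceeds $b$. By induction, its mass at $z$ at time $t$ is at most $\exp\{-\log^2n+T_t(b-u(z))\}$. Indeed, this bound is preserved by update $t$, and it increases with $T_t$ on $\{u\le b\}$. Sum it over $s$, $t$ and all $z$ with $u(z)>b$. □

**Lemma A.6** *In a regular sample, let $x$ be a fine tuple with $u_1=u(x)\le2\log^3n$, and let $D=D(x)$.*

*(i) Some line through $x$ contains $\succeq nD^d$ tuples with $u\le(1-4\lambda)u_1$.*

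*(ii) There is no sequence of $l$ consecutive updates from $x$ in which every state has $u\le(1+3\lambda)u_1$ and every tuple on the $l$ lines used has $u\ge(1-4\lambda)u_1$.*

**Proof:** Put $g_j=(D/u_1)\nabla_{x_j}u$ and $q_j=\langle g_j,x_j\rangle+|g_j|\ge0$. By Lemma A.1(i), $\max_j|g_j|\approx1$. Moving vertex $j$ by $Dv$, with $|v|\le1/L$, changes $u$ by
$$u_1\{\langle g_j,v\rangle+O(L|v|^2)\}.\tag{A.8}$$
Dilation invariance gives $\sum_j\langle g_j,x_j\rangle=0$, so $\sum_jq_j\succeq1$. The choice $v=-\theta(g_j/|g_j|+x_j)$ has $\langle g_j,v\rangle=-\theta q_j$, and it keeps the vertex in $K$ if $\theta D\le1$.

(i) Take $j$ with $q_j\succeq1$, and let $1/\theta$ be a sufficiently high power of $\log n$. All points within $\theta^2D$ of $x_j+Dv$ give $u\le(1-\theta q_j/2)u_1$. Apply (R1).

(ii) Suppose that such a sequence exists. Call a quantity *negligible* if it is $O(n^{-c})$. Define $g_j,q_j$ at each state with the same factor $D/u_1$. All these states have $r\approx r(x)$, so (A.8) applies to them.

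Every point of $K$ is within $\varepsilon_0\log n$ of an observation, and $\varepsilon_0/D$ is negligible. Hence no position in $K$ of the vertex being updated lowers $u/u_1$ by more than a negligible amount. By (A.8), with $\theta$ a small negative power of $n$, $q_i$ is negligible just before vertex $i$ is updated. We show that each update changes every $q_j$ negligibly. This contradicts $\sum_jq_j\succeq1$.

If the old and new positions lie on the same side of the opposite facet, their distance divided by $D$ is negligible by Lemma A.1(ii). The Hessian bound then gives the claim.

Otherwise, write the hyperplane of the facet as $\{\langle\cdot,\nu\rangle=b\}$, with $|\nu|=1$ and $b\ge0$. Let $y$ be the one of the two positions with $\langle y,\nu\rangle=b+\zeta$, where $0<\zeta\approx r$. Its mirror image $\tilde y$ satisfies $|\tilde y|^2=|y|^2-4b\zeta$. So $K$ contains the ball of radius $2b\zeta$ about $\tilde y$. By the previous case, it suffices to compare $y$ with $\tilde y$.

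Reflection of the whole configuration preserves $|g_j|$ and changes $q_j$ by $-2b\langle g_j,\nu\rangle$. Invariance under rigid motions shows that $\sum_jg_j=0$ and that $\sum_jg_jx_j^T$ is symmetric. If $i$ is the vertex being updated, then
$$\sum_{j\ge1}\langle g_j,\nu\rangle(x_j-x_0)=\sum_jg_j\langle x_j,\nu\rangle=\zeta g_i .$$
By Lemma A.1(i), $|\langle g_j,\nu\rangle|\preceq|g_i|$ for all $j$.

Finally, $\zeta\succeq D$. So for negligible $\theta$ we can move $\tilde y$ a distance $\theta bD$ against its gradient without leaving $K$. This lowers $u/u_1$ by at least $\theta b|g_i|-L\theta^2$. Therefore $b|g_i|$ is negligible, as required. □

Now fix $0<\beta\le2/d$ and put $\varepsilon=n^{-\beta/2}$. Fix a nondecreasing schedule with $T_1\ge1/\log n$, and with $T_N\le n^\beta$ if $\beta<2/d$. For a sample $X$ and a uniform start, let $p(X,z)$ be the probability that $u(Z_0)\le\log n$ and that $z$ is evaluated within $N$ updates.

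**Lemma A.7** *For regular $X$, there is a random set $\mathcal T\subset\mathbb R^d$, determined by the run on $X$, with the following properties.*

*(i) Almost certainly, the $C\lambda^2$-neighbourhood of $\mathcal T$ has volume $\preceq\lambda^2$.*

*(ii) Let $\Phi$ be a bijection of $K$ that is the identity outside a set $R$, and let $\Phi-\mathrm{id}$ have Lipschitz constant at most $C\lambda^8\varepsilon$. If $\Phi X$ is regular, then for every $z$,*
$$p(\Phi X,z)\le p(X,z)+P_X(\mathcal T\cap R\ne\emptyset)+L\lambda .$$

**Proof:** Put the vertices of $Z_0$ in $\mathcal T$. If $u(Z_0)>\log n$, add nothing else. Otherwise, by Lemma A.5(ii), almost certainly $u\le2\log^3n$ throughout the run. Below we ignore the failure of almost certain events.

Let $\tau_j=2^j/\log n$, and let $j^*$ be the first index with $\tau_{j^*}\ge\lambda^{-4}\varepsilon^{-2}$. For $j<j^*$, block $j$ consists of the updates with $\tau_j\le T_t<2\tau_j$. Block $j^*$ consists of those with $T_t\ge\tau_{j^*}$, and it is empty unless $\beta=2/d$.

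The *transient* of block $j<j^*$ lasts from its start until $\tau_ju\le\lambda^{-2}$ for the first time, or until the block ends. All of block $j^*$ counts as transient. Every update in a transient has $T_t\succeq\lambda^{-2}$.

For each facet of a state and each side of that facet, call the minimizer of $u(y)$ over the points $y\in K$ on that side an *anchor*. For every state held in a transient, including the first and the last, put in $\mathcal T$:

- its vertices;
- balls of radius $L\lambda$ about its anchors, with $L$ sufficiently large;
- for Algorithm 2, if $D>\lambda$, all observations proposed from that state during the transient.

(i) Cut the part of a transient before $\tau_ju\le\lambda^{-2}$ into *stages*. A stage that starts at the value $u_0$ ends when $u\le(1-\lambda)u_0$. There are $\preceq\lambda^{-1}$ stages in all. Within a stage $u\le(1+\lambda)u_0$, by Lemma A.5(ii). By (R2), an unbroken run of coarse states within a stage contains $O(1)$ distinct states.

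In Algorithm 1, the selected value is almost certainly within $\log^2n/T_t\le\lambda u_0$ of the minimum on its line. By Lemma A.6(ii), a stage therefore ends within $l$ updates of reaching a fine state.

In Algorithm 2, consider $l$ updates starting at a fine state. By Lemma A.1(ii) and (R1), the probability of any move is $\preceq D^d$.

Each update is also rejected with probability $\succeq1$. Indeed, the positions that raise $u$ by more than $1$ include a ball of radius $\succeq1$ centred in $K$. If $r\le1/L$, take this ball far from the state. Otherwise centre it at another vertex.

Hence, by Lemma A.6(i), with probability $\succeq D^d$ the first move occurs in these $l$ updates and ends the stage. So each sojourn at a fine state is the last of its stage with probability $\succeq1$. Almost certainly, a stage has $\preceq1$ such sojourns, each of length $\preceq D^{-d}$.

In the rest of block $j^*$ we have $u\le2\lambda^2\varepsilon_0^2$, by Lemma A.5(ii). By (R2), only $O(1)$ further states occur.

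States with $D>\lambda$ are fine. Thus $\mathcal T$ is covered by $\preceq\lambda^{-1}$ balls of radius $L\lambda$ and $\preceq\lambda^{-1-d}$ points. Its $C\lambda^2$-neighbourhood has volume $\preceq\lambda^{d-1}\le\lambda^2$.

(ii) Let $u'(z)=u((\Phi X)_z)$. We couple the two runs until the target $z$ is evaluated or $\mathcal T$ meets $R$.

During a transient, the current vertices lie outside $R$. The two runs therefore give the same weight to every replacement outside $R$. We check that a replacement in $R$ is almost certainly not selected in either run.

If $D\le\lambda$, a selected tuple almost certainly exceeds the current value by at most $\log^2n/T_t\preceq\lambda^2$. By Lemma A.1(ii), its new vertex is within $L\lambda$ of an anchor.

If $D>\lambda$ in Algorithm 2, use the same proposal in both runs. It belongs to $\mathcal T$.

If $D>\lambda$ in Algorithm 1, then $r\succeq\lambda$. By (R1), for either sample, the minimum on the line exceeds the minimum over $y\in K$ by $\preceq\varepsilon_0/\lambda\le\lambda^2$. The selected value is almost certainly within $L\lambda^2$ of the latter minimum. Lemma A.1(ii) again places the new vertex within $L\lambda$ of an anchor.

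It remains to couple the rest of a block $j<j^*$. It starts at a common state $x$ with $u(x)=u'(x)\le\lambda^{-2}/\tau_j$. Let
$$S=\{y:u(y)\le u(x)+2\log^2n/\tau_j\}.$$
These tuples are tame, and $T_tu\le3\lambda^{-2}$ on $S$.

Up to a translation, $\Phi$ and $\Phi^{-1}$ move any configuration by at most $C\lambda^8\varepsilon r$. Also $T_t\le2\lambda^{-4}\varepsilon^{-2}$. By Lemma A.1(i), on $S$ and on the corresponding set for $u'$,
$$T_t|u-u'|\preceq\sqrt{T_t}\,\lambda^{-1}\lambda^8\varepsilon+T_t\lambda^{16}\varepsilon^2\preceq\lambda^5 .$$
By Lemma A.5(ii), both runs almost certainly stay in $S$. They can thus be replaced by the runs in which $u$ and $u'$ are set to $\infty$ outside $S$. By Lemma A.4, their outcomes at the end of the block can be coupled with error $\preceq\lambda^5\lambda^{-4}=\lambda$. There are $O(\log n)$ blocks, and (ii) follows. □

**Proof of Theorem 2.2:** Take $\beta=2/d$ for part (i). Put $W_0=n^{\gamma(\beta)-a}$, where we may assume $a<1$, and let $N=\lceil W_0/\chi\rceil$.

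By Lemma A.5(i), we may delete the updates with $T_t<1/\log n$ and start uniformly after them. Also $P\{u(Z_0)>\log n\}\to0$. By Lemma A.2(iv), it suffices to show that
$$\Pi=\sum_zE\big[p(X,z)\,1\{X_z\in G\}\big]\to0 .$$

*Step 1: The deformation.* Let $\rho=\lambda^2$ and $\delta=\lambda^{10}\varepsilon$. Then $\delta\ge\varepsilon_*$, because $l/m\ge2/d$. The map
$$\Psi(y)=\Big(\int_0^{y_1}f_0(t,y_2,\dots,y_d)\,dt,\ y_2,\dots,y_d\Big)$$
is a $C^2$ diffeomorphism of $K$ onto its image. It carries the distribution of the data to Lebesgue measure.

For $\xi=(\xi_0,\dots,\xi_d)$ with all $|\xi_i|\le\delta$, and for $x$ near $G$, let $\Theta_\xi x$ have the vertices $\Psi^{-1}(\Psi(x_i)+\xi_i)$.

Divide $\mathbb R^d$ into cubes of side $\rho$. For a cube $B$, let $B^+$ be the concentric ball of radius $C\rho$, with $C$ large. If $Q=Q_0\times\dots\times Q_d$ meets $G$, the balls $Q_i^+$ are disjoint and lie inside $K$.

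Choose a divergence-free vector field that equals $\xi_i$ on the $\rho$-neighbourhood of $\Psi(Q_i)$, vanishes outside $\bigcup_i\Psi(Q_i^+)$, and has derivative $O(\delta/\rho)$. Such a field is obtained by rescaling and rotating a fixed compactly supported one. Conjugate its time-one flow by $\Psi$, and call the result $\Phi_{Q,\xi}$.

This map preserves the distribution of the data, and it is the identity outside $\bigcup_iQ_i^+$. Its derivative is $I+O(\lambda^8\varepsilon)$. Moreover, $(\Phi_{Q,\xi}X)_z\in Q\cap G$ if and only if $\Theta_\xi X_z\in Q\cap G$.

*Step 2: Averaging.* Split each term of $\Pi$ according to the product $Q$ that contains $X_z$. In that term replace $X$ by $\Phi_{Q,\xi}X$, which has the same law. Average over independent $\xi_i$, uniform in the ball of radius $\delta$, and apply Lemma A.7(ii). Irregular samples contribute $O(n^{2l}n^{-3l})$ in all.

Define
$$\varphi(x)=P_\xi(\Theta_\xi x\in G),\qquad M_{B,i}=\sum_zP_\xi\{\Theta_\xi X_z\in G,\ (\Theta_\xi X_z)_i\in B\},\qquad q_B=P_X(\mathcal T\cap B^+\ne\emptyset).$$
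Since $\Theta_\xi$ preserves measure, Lemma A.2(i) gives $E\varphi(X_z)\preceq n^{-l}$ and $EM_{B,i}\preceq\rho^d$. Setting $p=q_B=0$ for irregular $X$, we obtain
$$\Pi\le E\sum_zp(X,z)\varphi(X_z)+\sum_{B,i}E(q_BM_{B,i})+L\lambda+o(1).\tag{A.9}$$

*Step 3: The first sum.* By Lemma A.2(i), $\varphi\le C(\varepsilon_*/\delta)^m\preceq n^{-l}\delta^{-m}$. If $\varphi(x)>0$, then $x$ is within $C\delta$ of $G$, and so $u(x)\preceq\delta^2$.

By Lemma A.1(ii) and (R1), a line contains $\preceq n\varepsilon^d$ such tuples. In either algorithm, the expected number of them evaluated in one update is therefore $\preceq\chi\varepsilon^d$. Since $n^{\gamma(\beta)}=n^l\varepsilon^{m-d}$, the first sum in (A.9) is
$$\preceq n^{-l}\delta^{-m}W_0\varepsilon^d=\lambda^{-10m}n^{-a}.$$
This tends to zero when $10m\eta<a$.

*Step 4: The second sum.* In $EM_{B,i}^2$, pairs of disjoint tuples contribute $\preceq\rho^{2d}$. By Lemma A.2(i) and (A.1), pairs with $j\ge1$ common indices contribute
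$$\preceq n^{2l-j}\cdot n^{-l}\cdot n^{-l}\delta^{-m}\cdot\delta^{m-m_j}=n^{-j}\delta^{-m_j}\le n^{-1}\le\rho^{2d}.$$
Thus $\sum_BEM_{B,i}^2\preceq\rho^d$. By Lemma A.7(i), $\sum_Bq_B^2\le\sum_Bq_B\preceq\lambda^2\rho^{-d}$. The Cauchy–Schwarz inequality bounds the second sum in (A.9) by $L\lambda$. Hence $\Pi\to0$. □

**Proof of Proposition 3.1:** In a regular sample, some tuple has $|x_1-x_0|\le2\varepsilon_0\log n$ and $|x_2-x_0|\ge1/2$. Hence $\max u\ge n^c$. Also $\min u\le1$ with probability tending to one. Any two tuples are joined by at most $2l$ changes of one coordinate, so $\Delta\ge n^{c/2}$. Thus $T_k\le1/\log n$ for $k\le n^l$. Now apply Lemma A.5(i), which is conditional on the sample. □

**Proof of Proposition 4.1:** Keep all ordered pairs. Extend each kept $j$-tuple by every other observation in turn. Keep the extension if the new point is within $C\varepsilon_*$ of the sphere in the proof of Lemma A.2(i). Return the best complete tuple.

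Every tuple with $u\le\varepsilon_*^2$ survives, so by Lemma A.2(iv) the answer is correct with probability tending to one. The expected number of kept $j$-tuples is $O(n^j\varepsilon_*^{m_j})$, and extending each costs $O(n)$ operations. This gives the exponent $\kappa_d$. Finally, $l/m\ge2/d$, and $j+1-2m_j/d$ is largest at $j=(d+1)/2$, which gives the stated bound. □
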